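# On the Cost of Certifying That More Calibration Data Shrinks Conformal Prediction Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dhillon, Deligiannidis and Rainforth (2024) estimate the expected size of split conformal prediction sets from one pilot sample. They leave unresolved whether a larger calibration set reduces this size. We determine how many pilot points are needed to certify, without distributional assumptions, that moving from $n$ to $\lambda n$ calibration points helps. At every regular distribution with a gain of order $1/n$, the answer is of order $n^{3/2}$, whereas comparing their intervals takes order $n^2$. We find the exact constant and attain it with a finite-sample valid bound, for known and unknown multiplicative factors. We then ask what the most favorable distribution allows. For a known, finite, atomless factor and $n^{1/2+\varepsilon}\le k\le n$ pilot points, the largest certifiable gain is a fraction $(k/n)\exp\{-\Theta(n^{3/4}\sqrt{\ln n}/k)\}$ of the label space, up to constant factors.

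## 1 INTRODUCTION

Consider a laboratory that plans to run a conformal predictor calibrated on $n$ labeled specimens. Its supplier recommends labeling $n$ more, and promises smaller prediction sets. Labels are expensive, so the laboratory asks: *will the sets really shrink?*

Dhillon et al. (2024) give an exact formula for the expected set size. They observe that $n$ enters it in two opposing ways, so that the net effect is unclear without further assumptions. The supplier could argue from data instead, since the same work turns $k$ pilot points into a confidence interval for the expected size at any $n$. However, for smooth score distributions these intervals have width of order $k^{-1/2}$, while the two sizes differ by order $1/n$. The intervals separate only when $k$ is of order $n^2$.

This raises a second question: *how small can a convincing pilot study be?* We show that a factor $\sqrt n$ can be saved, and no more. Proving that the extra labels help therefore takes far more data than collecting them. Our lower bounds hold at each distribution separately, even against a procedure designed for that distribution.

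Our contributions are the following:

- We find the pilot size needed at every regular distribution, with its exact constant (cf. Section 4.1).
- We find the largest gain that can be certified at any distribution, which reveals a barrier near $k=n^{3/4}$ (cf. Section 4.2).
- We construct finite-sample valid bounds that attain both limits (cf. Section 5).

## 2 BACKGROUND

Fix a non-conformity function $R$ and a significance level $\alpha\in(0,1)$. Put
$$p=1-\alpha,\qquad r_n=\lceil p(n+1)\rceil,\qquad h=\sqrt{\alpha(1-\alpha)/n}.$$
Data are i.i.d. from $P$. The split conformal set contains the labels whose score is at most the $r_n$'th smallest of $n$ calibration scores.

Let $F(r)=P\{R(X,Y)<r\}$ and $\mu_x(B)=|\{y:R(x,y)\in B\}|$. The measure $\mu_P=\mathbb E\,\mu_X$ is the *multiplicative factor*, and its total mass is $L=|\mathcal Y|$. Theorem 1 of Dhillon et al. (2024) states that the expected set size is
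$$\theta_n(P)=\int H_n(F(r))\,\mu_P(dr),\qquad H_n(u)=\mathbb P\{\mathrm{Bin}(n,u)<r_n\}.$$

We consider two settings.

- **Known factor.** Here $\mu_x=\mu$ for all $x$, and $\mu((-\infty,r])<\infty$ for all $r$. This covers the $l_p$ and 0-1 losses. Replacing every $\mu_x$ by $\mu_{x_0}$ also covers the expected size conditioned on a test feature $x_0$.
- **Unknown factor.** Here $R$ is arbitrary and $L<\infty$, as in classification.

Let $m=m(n)$ satisfy $m/n\to\lambda\in(1,\infty)$. We take $n$ large enough that $r_m>r_n$ and $m-r_m>n-r_n\ge0$. The *gain* from enlarging the calibration set is
$$\Delta(P)=\int D(F(r))\,\mu_P(dr),\qquad D=H_n-H_m,$$
with $D=0$ outside $[0,1]$. The function $D$ changes sign once, from negative to positive, at a point $u_0$ (Lemma 6). So $\Delta(P)\in(-\infty,\infty]$ is well defined, and it equals $\theta_n-\theta_m$ whenever $\theta_n$ is finite.

Fix $\gamma\in(0,1/2)$ and put $z=\Phi^{-1}(1-\gamma)$. A *certificate* is a possibly randomized statistic $\underline\Delta$ of $k$ i.i.d. pilot points such that
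$$\mathbb P_Q\{\underline\Delta\le\Delta(Q)\}\ge1-\gamma\quad\text{for every distribution }Q.$$
We also fix a target success probability $\beta\in(\gamma,1)$ and a small $\varepsilon>0$. Limits are taken as $n\to\infty$.

## 3 RELATED WORK

Zecchin et al. (2024) bound the expected size through generalization error. Das et al. (2026) expand it in order to choose a training–calibration split. Lando and Tedesco (2026) develop limit theory for estimators of expected order statistics. We know of no earlier lower bound for certifying the gain.

Romano and Wolf (2000) showed that finite-sample validity is compatible with asymptotic efficiency, and Ming et al. (2026) give recent results for bounded means. Cutting the pilot into blocks of $m+1$ points turns $\Delta$ into a bounded mean. However, an interval for a general bounded mean must allow for unseen mass of order $m/k$, so this route again takes $k$ of order $n^2$.

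The closest work in technique is that of Dümbgen and Walther (2008). They show that detecting a constant slope of a density on an interval of length $h$ takes order $h^{-3}$ points, with a logarithmic price for an unknown location. Our exponent $3/2$ is this rate at $h\asymp n^{-1/2}$. In our problem the location is itself an unknown quantile, and this produces the different behavior in Theorem 3.

We use several established ideas: lower bounds at a fixed distribution (Low, 1997), mixtures over the location of a bump (Dümbgen and Spokoiny, 2001), optimization over a preliminary confidence set (Berger and Boos, 1994), and one-step correction with sample splitting (Schick, 1986).

## 4 THEORETICAL QUANTIFICATION

We work on the coverage scale. Let $\nu$ be the image of $\mu_P$ under $F$, so that $\Delta(P)=\int D\,d\nu$. Attach to each data point the randomized probability integral transform $U$ of its score. Then $U$ is uniform on $[0,1]$ and, almost surely,
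$$R(X,Y)<r\iff U<F(r)\qquad\text{for all }r.$$

### 4.1 Regular Distributions

Call $P$ *regular* if the following hold.

1. On an interval $\mathcal N$ around $p$, the measure $\nu$ has a $C^1$ density $v$ with $v(p)>0$.
2. $\int(1-u)^j\,d\nu<\infty$ for some $j$.
3. If the factor is unknown, $\mathbb P\{U\in\mathcal N\mid X\}$ is bounded away from $1$.

The first condition holds when the score distribution and $\mu_P$ have positive $C^1$ densities near the $p$-quantile. The second holds when some $\theta_n$ is finite. The third says that the feature never forces the score to be near the threshold.

For regular $P$, the classical expansion of expected order statistics (David and Johnson, 1954) gives
$$\Delta(P)=v(p)\Big(\frac{r_n}{n+1}-\frac{r_m}{m+1}\Big)+\frac{v'(p)}2\Big(1-\frac1\lambda\Big)h^2+o(1/n).\tag{1}$$
The gain is thus $O(1/n)$. The noise level is governed by
$$\varphi=-v(p)D(U)+\int D(F)\,d\mu_X,\qquad \sigma_n^2=\operatorname{Var}\varphi .$$
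We show that $\sigma_n^2\asymp h$. For a known factor,
$$\sigma_n^2\sim v(p)^2A_\lambda h,\qquad A_\lambda=\frac{\sqrt{2+2/\lambda}-1-\lambda^{-1/2}}{\sqrt\pi}.\tag{2}$$

**Theorem 1 (Optimal certificates at regular distributions).** *Let $P$ be regular and $n^{1+\varepsilon}\le k\le n^{1/\varepsilon}$. For every sequence of certificates and every $t\ge0$,*
$$\limsup\ \mathbb P_P\{\underline\Delta\ge\Delta(P)-t\sigma_n/\sqrt k\}\le\Phi(t-z).$$
*For the certificate $\underline\Delta_2$ of Section 5.2, which does not depend on $P$, this probability converges to $\Phi(t-z)$.*

**Corollary 2 (Cost of certifying a positive gain).** *Let $P$ be regular with $\liminf n\Delta(P)>0$. The least $k$ for which some certificate is positive with $P$-probability at least $\beta$ satisfies*
$$k^*\sim\big(z+\Phi^{-1}(\beta)\big)^2\,\frac{\sigma_n^2}{\Delta(P)^2}\asymp n^{3/2}.$$

### 4.2 Arbitrary Distributions

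Irregular distributions can have much larger gains. Under the 0-1 loss with error rate $\alpha-h$, the gain is a constant fraction of $L$. One might hope that such gains are cheap to certify. Define
$$g_c=L\,\frac kn\,\exp\Big(-c\,\frac{n^{3/4}\sqrt{\ln n}}{k}\Big).$$

**Theorem 3 (Largest certifiable gain).** *There are $c,C>0$, depending only on $\alpha,\lambda,\gamma,\beta,\varepsilon$, such that the following hold for all large $n$, all $n^{1/2+\varepsilon}\le k\le n$, and all non-conformity functions with $0<L<\infty$.*

*(a) If the factor is known, then for every $P$ and every certificate,*
$$\mathbb P_P\{\underline\Delta\ge Cg_c\}\le\beta .$$
*If it is unknown, the same holds with $Cg_c+CL/\sqrt n$ in place of $Cg_c$.*

*(b) If the factor is known and atomless, there is a $P$, depending on $n$ and $k$, at which the certificate $\underline\Delta_1$ of Section 5.1 satisfies*
$$\mathbb P_P\{\underline\Delta_1\ge c\,g_C\}\ge1-\gamma .$$

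**Corollary 4 (Best-case cost).** *Let the factor be known, finite and atomless, and fix $a>0$. The least $k$ for which some certificate reaches $Ln^{-a}$ with probability $1-\gamma$ at some distribution is*
$$\Theta(n^{1-a})\ \text{ if }a<\tfrac14,\qquad\qquad\Theta\big(n^{3/4}/\sqrt{\ln n}\big)\ \text{ if }a>\tfrac14 .$$
*For $a<1/2$, these lower bounds also hold for every non-conformity function with $L<\infty$.*

All proofs are in Appendix A.

### 4.3 Insights

**Size of the claim.** A pilot of size $o(n)$ cannot certify a gain that is a constant fraction of $L$, whatever the true gain. Weaker claims are cheaper, but only down to about $Ln^{-1/4}$. Certifying $Ln^{-100}$ costs the same order as certifying $Ln^{-1/3}$.

**Origin of the barrier.** The following heuristic guides the proof. The pilot locates the $p$-quantile only within a window of width $k^{-1/2}$, so the gain must be positive wherever in that window the quantile lies. At each location, the growth of $v$ must also exceed the sampling noise, which is a relative amount $\sqrt{\ln n/(kh)}$ per step of length $h$. This growth compounds over about $\sqrt{n/k}$ steps. As $\nu$ has mass $L$, the density $v$ must be exponentially small at the left end of the window, and so must the gain there.

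**Sequential collection.** Stopping the pilot adaptively does not change the exponent in Corollary 2 (cf. Appendix A.3).

## 5 PRACTICAL ESTIMATION

The Dvoretzky–Kiefer–Wolfowitz (DKW) band lets the error of the empirical distribution function vary freely. Near the threshold, however, this error is almost a constant shift, and a shift nearly cancels in $\theta_n-\theta_m$. We therefore control the shift and the remaining error separately.

### 5.1 Known Multiplicative Factor

Given $k'$ pilot points and a level $\kappa$, let $\hat F(r)$ be the fraction of their scores strictly below $r$. Set
$$\delta=\sqrt{\frac{\ln(4/\kappa)}{2k'}},\qquad \rho=\sqrt{\frac{12\ln(16/\kappa)}{k'h}},\qquad \mathcal A=\{r:\hat F(r)\le1-\alpha/2\}.$$
Let $I(y)$ be the closed interval with center $y$ and radius $2\rho(h+|y-p|)$. For a function $\Gamma$ and a measure $\hat\mu$, define
$$\mathcal M[\Gamma]=\inf_{|s|\le\delta}\int_{\mathcal A}\ \min_{u\in I(\hat F(r)+s)}\Gamma(u,\hat F(r))\ \hat\mu(dr).$$
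The integral is a finite sum. We set $\mathcal M=-\infty$ if $\rho>1/2$ or $u_0>1-\alpha/2-\delta$.

Our first certificate is $\underline\Delta_1=\mathcal M[\Gamma]$, with $\Gamma(u,y)=D(u)$, $k'=k$, $\kappa=\gamma$ and $\hat\mu=\mu$.

### 5.2 Unknown Multiplicative Factor and the Sharp Constant

Our second certificate applies in both settings. Put $L_0=0$ for a known factor and $L_0=L$ otherwise. Let $\kappa=\gamma/(6+\ln k)$. Split the pilot into folds of sizes $k_1,k_1,k_2$, where $k_1=\lceil\kappa k\rceil$, and output $-\infty$ if $k_2<2$.

The first fold gives $\hat F,\delta,\rho,\mathcal A$ as above. The second gives $\hat\mu$, the average of its measures $\mu_{X_i}$. Let $w(r)=\max_{|u-\hat F(r)|\le\delta}|D(u)-D(\hat F(r))|$ on $\mathcal A$ and $w=0$ elsewhere. Define
$$\chi=\Big[\frac{L_0}{\kappa k_1}\Big(\int w^2d\hat\mu+\frac{L_0\|w\|_\infty^2}{\sqrt{\kappa k_1}}\Big)\Big]^{1/2},$$
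$$\psi(x,y)=\int_{\mathcal A}D'(\hat F(r))\,\mathbb 1\{R(x,y)<r\}\,\hat\mu(dr)+\int_{\mathcal A}D(\hat F)\,d(\mu_x-\hat\mu).$$
The values of $\psi$ lie in an interval of length $K=\int_{\mathcal A}|D'(\hat F)|\,d\hat\mu+2L_0$.

Let $\bar\psi$ and $\hat\sigma^2$ be the mean and unbiased sample variance of $\psi$ on the third fold, and put
$$\ell=\bar\psi-\frac{\Phi^{-1}(1-\gamma+5\kappa)}{\sqrt{k_2}}\Big(\hat\sigma+K\sqrt{\frac{2\ln(1/\kappa)}{k_2-1}}\Big)-\frac{K}{\kappa^{3/2}k_2}.$$
Finally, with $\Gamma(u,y)=D(u)-D'(y)u$, set
$$\underline\Delta_2=\mathcal M[\Gamma]+\ell-\chi .$$

**Proposition 5 (Finite-sample validity).** *For every $k$, the statistic $\underline\Delta_1$ is a certificate when the factor is known, and $\underline\Delta_2$ is a certificate in both settings.*

## 6 EXAMPLE

Suppose that the factor is known, that $v'(p)>0$, and that $\alpha(n+1)$ and $\alpha(m+1)$ are integers. Then (1), (2) and Corollary 2 give
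$$k^*\sim\big(z+\Phi^{-1}(\beta)\big)^2\,\frac{4A_\lambda}{(1-1/\lambda)^2}\Big(\frac{v(p)}{v'(p)}\Big)^2\Big(\frac{n}{\alpha(1-\alpha)}\Big)^{3/2}.$$
Take the $l_1$ loss with centered Gaussian residuals, $\alpha=\gamma=0.1$, $\beta=0.9$ and $\lambda=2$. Then $v'(p)/v(p)\approx7.97$ and $k^*\approx0.86\,n^{3/2}$. For an increase from $999$ to $1999$ calibration points, this leading term is about $27{,}000$ pilot points.

## 7 CONCLUSIONS

Whether more calibration data helps can be settled from data alone. At regular distributions this costs order $n^{3/2}$ points, a factor $\sqrt n$ fewer than comparing the intervals of Dhillon et al. (2024), and no valid method does better. With a known finite factor, no distribution lets an inverse-polynomial gain be certified from $o(n^{3/4}/\sqrt{\ln n})$ points.

We have not matched the constants in the exponent of Theorem 3, and its part (b) is proved only for a known factor. The lower-order terms of our certificates are not tuned for small samples.

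## A PROOFS

From here on, $x=(u-p)/h$ denotes the rescaled coverage and $d(x)=D(p+hx)$. Constants $c,C>0$ may change between lines. They may depend on $P$ only in Appendix A.3.

### A.1 Two Lemmas

**Lemma 6.** *There is $u_0\in(0,1)$ with $D\le0$ on $[0,u_0]$ and $D\ge0$ on $[u_0,1]$. Moreover, for large $n$:*

1. *$|d^{(i)}(x)|\le Ce^{-|x|}$ for $0\le i\le3$. For each fixed $j$, $|D(u)|\le C_j(1-u)^je^{-|x|}$ on $[0,1]$.*
2. *$d\to d_\infty$ and $d'\to d'_\infty$ locally uniformly, where $d_\infty(x)=\Phi(\sqrt\lambda x)-\Phi(x)$. Also $u_0=p+o(h)$.*
3. *$\int d=O(h)$, $\ \int xd\to(1-1/\lambda)/2$, and $\int d^2\to A_\lambda$.*

*Proof.* $H_n$ is the survival function of the $\mathrm{Beta}(r_n,n+1-r_n)$ density $b_n$, so $D'=b_m-b_n$. The ratio $b_m/b_n$ is strictly unimodal and vanishes at $0$ and $1$. Thus $D'$ has signs $-,+,-$. Since $D(0)=D(1)=0$, the first claim follows.

Consider a beta density whose parameters are within $O(1)$ of those of $b_n$ or $b_m$. In the variable $x$ it is log-concave, and by Stirling's formula it converges locally uniformly to the $N(0,1)$ or $N(0,1/\lambda)$ density. Log-concavity then bounds it by $Ce^{-2|x|}$.

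Its derivative in $x$ is an affine function with bounded coefficients, times the beta density with both parameters lowered by one. Iterating this bounds $d'$, $d''$ and $d'''$, and integrating bounds $d$. Dividing such a density by $(1-u)^j$ gives a bounded multiple of another one, which yields the second bound in item 1.

Item 2 follows from the convergence of the densities. Finally, $\int D=r_n/(n+1)-r_m/(m+1)=O(h^2)$, and the other limits follow by dominated convergence and Gaussian integration. ∎

Let $G(u)$ be the fraction of the $k'$ pilot values $U_i$ below $u$, so that $\hat F=G\circ F$. Put $W(u)=u-G(u)$. The DKW inequality (Massart, 1990) states that $\mathbb P\{\sup|W|>\delta\}\le2e^{-2k'\delta^2}$.

**Lemma 7.** *For fixed $u_*\in[0,1]$ and $\rho\in(0,1]$, with probability at least $1-8e^{-k'h\rho^2/12}$,*
$$|W(u)-W(u_*)|\le\rho\,(h+|u-u_*|)\quad\text{for all }u\in[0,1].$$

*Proof.* Let $B(t)$ count the $U_i$ in $[u_*,u_*+t)$ modulo $1$. Then $B(t)/t$ is a reverse martingale and $(B(t)-k't)/(1-t)$ is a martingale. Apply Doob's inequality to their exponentials, on $t\ge h$ and $t\le h$ respectively. The Chernoff bound for $B(h)\sim\mathrm{Bin}(k',h)$ gives
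$$\mathbb P\Big\{\sup_{t\ge h}\Big|\frac{B(t)}{k't}-1\Big|>\rho\Big\}\le2e^{-k'h\rho^2/3},$$
$$\mathbb P\Big\{\sup_{t\le h}\Big|\frac{B(t)}{k'}-t\Big|>\rho h\Big\}\le2e^{-k'h\rho^2(1-h)^2/3}.$$
Use $h\le1/2$, and repeat to the left of $u_*$. ∎

### A.2 Proof for Proposition 5

Assume the output is not $-\infty$. Let $\mathcal E$ be the event that $\sup|W|\le\delta$ and that the conclusion of Lemma 7 holds at $u_*=p$. Then $\mathbb P(\mathcal E)\ge1-\kappa$.

Put $s_0=W(p)$. On $\mathcal E$, the numbers $u=F(r)$ and $y=\hat F(r)+s_0$ satisfy
$$|u-y|\le\rho(h+|y-p|+|u-y|),$$
so $u\in I(y)$. Outside $\mathcal A$ we have $F\ge u_0$, and hence $D(F)\ge0$. Thus on $\mathcal E$,
$$\mathcal M[\Gamma]\le\int_{\mathcal A}\Gamma(F,\hat F)\,d\hat\mu,\qquad\int_{\mathcal A}D(F)\,d\mu_P\le\Delta(P).\tag{3}$$
This proves the claim for $\underline\Delta_1$.

For $\underline\Delta_2$, let $\mathbb E\psi$ and $\sigma_\psi^2$ be the mean and variance of $\psi$ given the first two folds. By the definitions,
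$$\int_{\mathcal A}\Gamma(F,\hat F)\,d\hat\mu+\mathbb E\psi=\int_{\mathcal A}D(F)\,d\mu_P-\Xi,\tag{4}$$
where $\Xi=\int_{\mathcal A}[D(F)-D(\hat F)]\,d(\mu_P-\hat\mu)$. Given the first fold, Cauchy–Schwarz yields
$$\operatorname{Var}\int\phi\,d\hat\mu\le\frac{L_0}{k_1}\int\phi^2d\mu_P .\tag{5}$$
Apply Chebyshev's inequality with $\phi=w^2$ and with $\phi=[D(F)-D(\hat F)]\mathbb 1_{\mathcal A}$. On $\mathcal E$ the latter is bounded by $w$ in absolute value. So $|\Xi|\le\chi$ except with conditional probability $2\kappa$.

For the third fold we use two published facts.

- The Berry–Esseen inequality holds with constant $1/2$ (Korolev and Shevtsova, 2012). So the distribution function of the standardized $\bar\psi$ is within $K/(2\sigma_\psi\sqrt{k_2})$ of $\Phi$.
- Each of $\pm(\hat\sigma-\sigma_\psi)$ exceeds $K\sqrt{2\ln(1/\kappa)/(k_2-1)}$ with probability at most $\kappa$ (Maurer and Pontil, 2009, Theorem 10).

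If $\sigma_\psi>K/(\kappa\sqrt{k_2})$, these give $\mathbb P\{\ell>\mathbb E\psi\}\le(\gamma-5\kappa)+2\kappa$. Otherwise Chebyshev's inequality and the last term of $\ell$ bound this probability by $\kappa\le\gamma-3\kappa$.

The failure probabilities of the three folds sum to at most $\gamma$. Outside these failures, (3) and (4) give $\underline\Delta_2\le\Delta(P)$. ∎

### A.3 Proof for Theorem 1 and Corollary 2

Shrink $\mathcal N$ to a compact interval in $(0,1-3\alpha/4)$. By Lemma 6 and the second regularity condition, $\int_{\mathcal N^c}|D|\,d\nu=O(e^{-c/h})$. Terms of this size are negligible because $k$ is polynomial in $n$, and we omit them. Expanding $v$ at $p$ now gives (1).

The variable $\varphi$ is uniformly bounded and $\mathbb E|\varphi|=O(h)$, so $\sigma_n^2=O(h)$. For a known factor its second term is constant, which gives (2). For an unknown factor, Cauchy–Schwarz and the third regularity condition give
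$$\big(\mathbb E[D(U)\mathbb 1_{\mathcal N}(U)\mid X]\big)^2\le(1-c)\,\mathbb E[D(U)^2\mid X].$$
Hence $\sigma_n^2\ge v(p)^2\,\mathbb E\operatorname{Var}(D(U)\mid X)\ge ch$.

**The bound for all certificates.** Fix $t'>t$. Put $\varphi_0=\varphi-\mathbb E\varphi$ and $\omega=t'/(\sigma_n\sqrt k)\to0$. Define $Q$ by reweighting the law of $(X,Y,U)$ with the density $1-\omega\varphi_0$. Under $Q$, the function $F$ becomes $T\circ F$, where
$$T(u)=u-\omega\,\mathbb E[\varphi_0\mathbb 1\{U<u\}].$$
We have $|T(u)-u|\le C\omega h$ and $1-T(u)\le2(1-u)$, so $\mathcal N^c$ remains negligible. Moreover,
$$\Delta(Q)=\mathbb E\Big[(1-\omega\varphi_0)\int D(T\circ F)\,d\mu_X\Big].$$
Taylor's theorem and Lemma 6 give
$$\Delta(Q)-\Delta(P)=-\omega\,\mathbb E\Big[\varphi_0\Big(\int_{\mathcal N\cap(U,1]}D'v\,du+\int D(F)\,d\mu_X\Big)\Big]+O(\omega^2h).$$
The first inner integral equals $-v(p)D(U)+O(h)$ uniformly, and $\mathbb E|\varphi_0|=O(h)$. Therefore
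$$\Delta(Q)=\Delta(P)-\omega\sigma_n^2+O(\omega h^2+\omega^2h)=\Delta(P)-(t'+o(1))\,\sigma_n/\sqrt k .$$

For large $n$, validity at $Q$ implies that the event in Theorem 1 has $Q$-probability at most $\gamma$. Since $\omega\|\varphi_0\|_\infty\to0$ and $k\omega^2\sigma_n^2=t'^2$, the log-likelihood ratio of $Q^k$ to $P^k$ tends to $N(-t'^2/2,t'^2)$ under $P$ and to $N(t'^2/2,t'^2)$ under $Q$. By the Neyman–Pearson lemma, the event has $P$-probability at most $\Phi(t'-z)+o(1)$. Let $t'\downarrow t$.

**Attainment.** Work on $\mathcal E$, whose probability tends to one, and put $q=\delta/h$. Then $q\le n^{-\varepsilon/3}$ for large $n$, and $\rho=O(q\sqrt h)$. Also $\sqrt{h/k}$ equals $qh^{3/2}$ up to logarithmic factors. So any error that is $O_P(q^2h^{3/2})$ up to logarithmic factors is $o_P(\sigma_n/\sqrt k)$.

For large $n$,
$$\{F\in\mathcal N\}\subset\mathcal A\subset\{F\le1-\alpha/4\}.$$
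The last set has bounded mass, so we may restrict all integrals to $\{F\in\mathcal N\}$. Let $\hat\nu$ be the image of $\hat\mu$ under $F$. Markov's inequality gives
$$\int_{\mathcal N}(1+|x|)^2e^{-|x|/2}\,d\hat\nu=O_P(h).\tag{6}$$

*Step 1: $\mathcal M$ loses little.* Let $\mathcal R(y,s)=D(y+s)-D(y)-D'(y)s$, so that $\Gamma(y+s,y)=\Gamma(y,y)+\mathcal R(y,s)$.

For $|s|\le\delta$, each point of $I(G(u)+s)$ has the form $G(u)+s+e$ with $|e|\le C\rho h(1+|x|)$. We also have $|G(u)-(u-s_0)|\le\rho h(1+|x|)$. All these points lie within $h(1+|x|)/4$ of $u$, where $|D^{(i)}|\le Ch^{-i}e^{-|x|/2}$. Using $i=2$ to remove $e$, and $i=3$ to move the base point, gives
$$|\mathcal R(G(u),s+e)-\mathcal R(u-s_0,s)|\le C\rho q\,(1+|x|)^2e^{-|x|/2}.$$
By (6), the right side integrates to $O_P(q^2h^{3/2})$.

Next let $Z(\tau)=\int_{\mathcal N}D''(u+\tau)\,\hat\nu(du)$ for $|\tau|\le2\delta$. Since $\int D''=0$ and $v$ is Lipschitz, $\mathbb EZ(\tau)=O(1)$ uniformly. By (5), $Z(\tau)$ and $hZ'(\tau)$ have standard deviations $O(h^{-2}\sqrt{h/k_1})=O(qh^{-1/2})$. Bounding the supremum of $|Z-\mathbb EZ|$ by its value at $0$ plus the integral of $|Z'-\mathbb EZ'|$ gives $\sup|Z|=O_P(1+qh^{-1/2})$. Hence
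$$\sup_{|s|\le\delta}\Big|\int_{\mathcal N}\mathcal R(u-s_0,s)\,d\hat\nu\Big|\le\delta^2\sup|Z|=O_P(q^2h^{3/2}).$$
So all choices allowed in the definition of $\mathcal M$ give the same integral up to $O_P(q^2h^{3/2})$. The true $F$ is one such choice.

Furthermore $w\le Cqe^{-|x|/2}$, so (6) gives $\chi=O_P(\kappa^{-1/2}q^2h^{3/2})$. We showed above that $|\Xi|\le\chi$ with probability tending to one. By (4),
$$\underline\Delta_2-\Delta(P)=\ell-\mathbb E\psi+o_P(\sigma_n/\sqrt k).\tag{7}$$

*Step 2: the variance is right.* By (6), $K=O_P(1)$. Up to an additive constant,
$$\psi=\int_{\mathcal N\cap(U,1]}D'(G(u))\,\hat\nu(du)+\int_{\mathcal A}D(\hat F)\,d\mu_X .$$
We make the following replacements, measuring errors in $L^2$ of a fresh data point.

1. Replacing $G(u)$ by $u-s_0$ costs $O_P(\rho)$, by (6).
2. Replacing $\hat\nu$ by $\nu$ costs $O_P((hk_1)^{-1/2})$, by (5).
3. Replacing $v$ by $v(p)$ costs $O(h)$, and turns the first integral into $-v(p)D(U-s_0)$.
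4. Removing $s_0$ costs at most $C\delta\|D'\|_2=O(q\sqrt h)$.
5. For an unknown factor, replacing $\hat F$ by $F$ in the second integral costs $(L\int w^2d\mu_P)^{1/2}=O(q\sqrt h)$. For a known factor this integral is constant.

Each error is $o_P(\sqrt h)$, and the result is $\varphi$ up to a constant. So $\sigma_\psi/\sigma_n\to1$ in probability.

Now $k_2/k\to1$, and $kh$ grows polynomially. The two facts cited in Appendix A.2 therefore give $\sqrt k(\ell-\mathbb E\psi)/\sigma_n\Rightarrow N(-z,1)$. With (7), this proves Theorem 1.

**Corollary 2.** By (1) and the hypothesis, $\Delta(P)\asymp1/n$. For fixed $t>0$, take $k=\lceil t^2\sigma_n^2/\Delta(P)^2\rceil\asymp n^{3/2}$. By Theorem 1, the best probability of a positive certificate tends to $\Phi(t-z)$. This best probability is nondecreasing in $k$, since points can be ignored. Let $t$ approach $z+\Phi^{-1}(\beta)$ from both sides. ∎

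For this $k$, the alternative $Q$ above has $\Delta(Q)<0$ and $\mathrm{KL}(P\|Q)=O(n^{-3/2})$. Suppose a sequential certificate is positive with $P$-probability at least $\beta$. By Wald's identity and data processing, its expected pilot size is at least $\mathrm{KL}(\mathrm{Ber}(\beta)\|\mathrm{Ber}(\gamma))/\mathrm{KL}(P\|Q)\ge cn^{3/2}$.

### A.4 Proof for Theorem 3(a)

Scale so that $L=1$. Put
$$\eta=\sqrt{\frac{\ln n}{kh}},\qquad N=c_1\sqrt{n/k},\qquad J=\lceil n^{\varepsilon/4}\rceil,$$
with $c_1$ chosen below. Then $\eta N\asymp n^{3/4}\sqrt{\ln n}/k$. Each of $J\eta$, $h/\eta$ and $hN$ tends to zero uniformly in $k$. Since $d_\infty'(0)>0$, we can fix $b\in(0,\varepsilon/32]$ with $d'\ge c$ on $[-4b,4b]$ for large $n$.

**Step 1: alternatives.** Let $\xi$ equal $1$ on $[p/2,1-\alpha/2]$ and fall linearly to $0$ at $0$ and at $1$. Let $\Lambda(y)=(2b-|y|)_+$. For $s\in[0,2N]$, define a shift, and a shift with a bump:
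$$T_s(u)=u-hs\,\xi(u),\qquad\tilde T_s(u)=T_s(u)-\eta h\,\Lambda(x-s).$$
For large $n$ both are increasing bijections of $[0,1]$. Let $Q_s$ and $\tilde Q_s$ reweight $P$ by $T_s'(U)$ and $\tilde T_s'(U)$. They replace $F$ by $T_s\circ F$ and $\tilde T_s\circ F$.

For a known factor, let $\bar\nu$ be $\nu$ written in the variable $x$. Set
$$f(s)=\int d(x-s)\,\bar\nu(dx),\qquad M(s)=\bar\nu([s-b,s+b]).$$
Where $\xi=1$, we have $D(T_s(u))=d(x-s)$ and
$$D(\tilde T_s(u))=d\big(x-s-\eta\Lambda(x-s)\big)\le d(x-s)-c_0\eta\,\mathbb 1\{|x-s|\le b\}$$
for a constant $c_0>0$. Elsewhere all these quantities are $O(e^{-c/h})$. Thus, with $e_n=Ce^{-c/h}$,
$$\Delta(Q_s)\le f(s)+e_n,\qquad\Delta(\tilde Q_s)\le f(s)-c_0\eta M(s)+e_n .\tag{8}$$

For an unknown factor, reweighting by $T'(U)$ gives the gain $\mathbb E[T'(U)\int D(T\circ F)\,d\mu_X]$. Writing $x=(F(r)-p)/h$, define $\bar\nu$ instead by
$$\int\phi\,d\bar\nu=\mathbb E\int\phi(x)\,(1-hx\,\xi'(U))_+\,\mu_X(dr).$$
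Its mass is at most $C$. The weight here differs from $T_s'(U)$ by at most $Ch|x-s|$, and $|y\,d(y)|$ is bounded, with or without the bump. Also $\mathbb E|\tilde T_s'(U)-T_s'(U)|=4b\eta h$. So (8) holds with $e_n=Ch$.

**Step 2: indistinguishability.** We have $1+\chi^2(Q_s^k\|P^k)\le(\int T_s'^2)^k\le e^{Cc_1^2}$.

Suppose $s_1,\dots,s_J\in[0,2N]$ are pairwise at least $4b$ apart. Their bumps do not overlap and lie where $\xi'=0$, so
$$\int\tilde T'_{s_i}\tilde T'_{s_j}=1+h^2s_is_j\int\xi'^2+4b\eta^2h\,\mathbb 1\{i=j\}.$$
Consequently,
$$1+\chi^2\Big(\frac1J\sum_i\tilde Q_{s_i}^k\,\Big\|\,P^k\Big)\le e^{Cc_1^2}\Big(1+\frac{n^{4b}}J\Big),$$
and $n^{4b}/J\to0$. Choose $c_1$ so small that, for large $n$, each $Q_s^k$ and each such mixture is within total variation distance $\beta-\gamma$ of $P^k$.

Now suppose that $\mathbb P_P\{\underline\Delta\ge g+e_n\}>\beta$ for some $g>0$. This event then has probability above $\gamma$ under each $Q_s^k$ and each such mixture. Validity forces $\Delta(Q_s)\ge g+e_n$ for all $s\in[0,2N]$.

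Validity also forces the set $\{s:\Delta(\tilde Q_s)<g+e_n\}$ to contain no $J$ points that are pairwise at least $4b$ apart. This set therefore lies in a finite union of intervals $S$ with total length $|S|\le8bJ$. By (8),
$$f(s)\ge g+c_0\eta\,M(s)\,\mathbb 1\{s\notin S\}\qquad\text{for }s\in[0,2N].\tag{9}$$

**Step 3: compounding.** We show that (9) implies
$$g\le CN^{-2}e^{-c\eta N}.\tag{10}$$
Let $a=c_2\eta$, with $c_2$ chosen last. Until then, no constant depends on $c_2$.

Since $\int d=O(h)$ and $\int|y\,d(y)|\,dy\le C$, every bounded Lipschitz function $\pi$ satisfies
$$\Big|\int\pi f\Big|\le C\big(h\|\pi\|_\infty+\mathrm{Lip}(\pi)\big).\tag{11}$$
Taking $\pi$ to be the triangular density on $[0,2N]$ gives $g\le CN^{-2}$. This proves (10) when $aN\le1$, so assume $aN>1$.

Put $V=\int_0^Ne^{-as}M(s)\,ds$ and $V_+=V+e^{-aN}$. By Fubini's theorem, $\int_{x\ge0}e^{-ax}\,d\bar\nu\le CV_+$.

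Let $\Psi(y)=\int_{-\infty}^ye^{at}d(t)\,dt$. By Lemma 6, for large $n$:

- $\Psi\le0$ on $(-\infty,-b]$, since $d\le0$ there;
- $\Psi\le-c$ on $[-b,b]$, since $\Psi(y)\to\int_{-\infty}^yd_\infty<0$ uniformly;
- $\Psi\le\Psi(\infty)\le C(h+a)\le Ca$ on $[b,\infty)$, since $d\ge0$ there.

So for $t\in[0,N]$,
$$\int_t^\infty e^{-as}f(s)\,ds=\int e^{-ax}\Psi(x-t)\,\bar\nu(dx)\le-c\,e^{-at}M(t)+CaV_+ .$$

Let $\zeta$ equal $0$ up to $N$, equal $1$ from $2N$ on, and be linear in between. By (11), $|\int e^{-as}\zeta f|\le Ca\,e^{-aN}$. By (9), $(1-\zeta)f\ge0$ on $[N,\infty)$. Subtracting these two parts gives
$$\int_t^Ne^{-as}f(s)\,ds+c\,e^{-at}M(t)\le CaV_+\qquad\text{for }t\in[0,N].\tag{12}$$

We use (12) twice. First, since $f\ge0$ on $[0,N]$, it gives $e^{-at}M(t)\le CaV_+$. As $a|S|\to0$,
$$\int_{S\cap[0,N]}e^{-as}M(s)\,ds\le Ca|S|V_+\le V_+/2 .$$
Second, take $t=0$ in (12) and insert (9):
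$$\frac{(1-e^{-1})\,g}{a}+\frac{c_0\eta}2\big(V-e^{-aN}\big)\le Ca\big(V+e^{-aN}\big).$$
Choose $c_2$ so that $Ca\le c_0\eta/2$. The terms in $V$ can then be dropped, leaving
$$g\le Ca^2e^{-aN}\le CN^{-2}e^{-aN/2}.$$
This proves (10).

The right side of (10) is at most $Cg_c$ for suitable constants. For a known factor, $e_n=o(g_c)$ because $\eta N=O(n^{1/4})$. For an unknown factor, $e_n\le C/\sqrt n$. ∎

### A.5 Proof for Theorem 3(b) and Corollary 4

Keep $L=1$ and $\eta$ as above. Now put $N=C_2\sqrt{n/k}$ and $a=C_1\eta+1/N$, for large constants $C_1,C_2$.

**The distribution.** On $\mathbb R$, let
$$\nu^*(dx)=\tfrac a2\,e^{a(x-3N)}\,dx .$$
Let $\nu$, written in the variable $x$, agree with $\nu^*$ on $(-p/h,3N)$. Spread the rest of its unit mass uniformly on $[3N,\alpha/h)$.

In the variable $u$, the distribution function of $\nu$ has a Lipschitz inverse on $[0,1]$. Define $F(r)$ by $\nu([0,F(r)])=\mu((-\infty,r))$. As $\mu$ is atomless, $F$ maps $\mu$ to $\nu$, and $dF\ll\mu$. To realize $F$, fix one feature $x_0$ and give the label the density $(dF/d\mu)(R(x_0,y))$.

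**A good event.** Apply Lemma 7 with $4\eta$ in place of $\rho$ at every point of $h\mathbb Z\cap[0,1]$. The total failure probability is at most $8(1+1/h)n^{-4/3}\to0$. Together with the DKW inequality, this shows that with probability at least $1-\gamma$, we have $\sup|W|\le\delta$ and
$$|W(u)-W(u')|\le16\eta\,(h+|u-u'|)\qquad\text{for all }u,u'\in[0,1].\tag{13}$$

**The certificate on this event.** Fix $|s|\le\delta$. The jumps of $G$ equal $1/k$, so there is $u'$ with $|G(u')+s-p|\le1/k$. For $C_2$ large, $t=(u'-p)/h$ satisfies $|t|\le3\delta/h\le N$.

Write $y=x-t$. For large $n$ we have $1/k\le\eta h$ and $\rho\le\eta$. By (13), every point of $I(G(u)+s)$ then has rescaled coordinate $y+O(\eta(1+|y|))$. By Lemma 6,
$$\min_{I(G(u)+s)}D\ge d(y)-C\eta\,e^{-|y|/2}.$$

Integrate the right side. Extending the integral beyond $\mathcal A$ and replacing $\nu$ by $\nu^*$ affects only the region $|y|\ge2N$. For $a\le1/4$ this costs at most $Ce^{-N}$. Therefore
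$$\underline\Delta_1\ge\inf_{|t|\le N}\frac a2\,e^{a(t-3N)}\Big(\int e^{ay}d(y)\,dy-C\eta\Big)-Ce^{-N}.$$

By Lemma 6, $\int e^{ay}d\ge-Ch+a\int yd-Ca^2\ge ca$ once $C_2$ and $n$ are large. Choose $C_1$ so that the bracket is at least $ca/2$. Since $a\ge1/N$,
$$\underline\Delta_1\ge c\,N^{-2}e^{-4C_1\eta N}-Ce^{-N}.$$
Eventually $4C_1\eta\le1/2$, and always $N\ge C_2$. So for $C_2$ large the second term is at most half the first. This gives $\underline\Delta_1\ge c\,g_C$. ∎

**Corollary 4.** Take $\beta=1-\gamma$, and let $a$ again denote the exponent in the statement. If $a<1/4$ and $k=\lceil tn^{1-a}\rceil$ with $t>0$ fixed, then $g_c\sim tLn^{-a}$. If $k=\lceil tn^{3/4}/\sqrt{\ln n}\rceil$, then $g_c=Ln^{-1/4-c/t+o(1)}$.

In each case, apply Theorem 3(a) with $t$ small and Theorem 3(b) with $t$ large, and use monotonicity in $k$. For $a<1/2$, the extra term $CL/\sqrt n$ for an unknown factor is $o(Ln^{-a})$. ∎
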